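\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mul}{\operatorname{mul}}

\title{Sharp Dimension-Free Approximation of Symmetric Korobov Functions
by Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well ReLU and squared ReLU networks approximate symmetric
Korobov functions on $[0,1]^d$ in the energy norm. For Deep Sets networks with
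$M\ge d^2$ nonzero parameters, the worst-case error is $\pi^{-2d}M^{-2}$ up to
absolute constants. Without weight sharing, the same holds up to a factor $d^2$
when $M\ge d^3$. The previous dimension-free bound was of order
$\operatorname{poly}(d)(5/6)^dM^{-1}$ and required $M\ge 2^{d-1}$. We also show
that $O(\varepsilon^{-1/2}+\operatorname{polylog}d)$ shared parameters reduce the
initial error by a factor $\varepsilon$, and that depth $\log_2d+O(1)$ suffices
for the error $O(d^{3/2}\pi^{-2d}M^{-1})$.
\end{abstract}

\section{Introduction}

This paper concerns the number of parameters that a deep neural network needs to
approximate a symmetric function, that is, a function unchanged by permutations
of its $d$ arguments. Bosonic wave functions and interatomic potentials are
standard examples, and for both the gradient matters as much as the function.
A common way to impose the symmetry is the Deep Sets architecture \cite{zaheer},
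which applies one network to each variable and passes the sum of the results to
a second network. Symmetry alone does not remove the curse of dimensionality: on
H\"older classes the exponent of the rate is proportional to $1/d$ \cite{SHLSD}.
We therefore combine it with mixed smoothness and work in the Korobov space
$X^{2,2}$.

The closest earlier work is that of Lu, Mao, Xu and Yang \cite{LMXY}. By
symmetrizing the energy-based sparse grids of \cite{BG}, they obtain squared ReLU
networks with $M$ nonzero parameters and energy error
\begin{equation}\label{eq:old}
Cd^4(\log_2 d)\,(5/6)^d\,M^{-1}|f|_{2,2},
\end{equation}
and ReLU networks with error $Cd^3(5/6)^dM^{-1}\log(2M)|f|_{2,2}$. As they point
out, their use of Glynn's formula forces $M\ge2^{d-1}$. For Korobov functions
without symmetry, network rates go back to \cite{MD,DN}. Bit extraction doubles
the exponent: improving on \cite{YL}, Li and Zhang \cite{LZ} prove the $H^1$ bound
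$C_d(WL)^{-2}(\log 8W\,\log 8L)^{6(d+1)}$ for width $W$ and depth $L$, and Yang
and Fan \cite{YF} prove $L^p$ bounds of the same kind for mixed Besov spaces. In
these bounds the constant depends on $d$ and the power of the logarithm grows
with $d$. Outside network theory, Weimar \cite{Weimar} showed that symmetry can
make tensor product problems strongly tractable when cost is measured by the
number of linear functionals, and \cite{BDOT} studies approximation by symmetric
polynomials.

We improve the main theorem of \cite{LMXY} in three ways. First, the exponential
threshold on the size disappears. Second, the factor $(5/6)^d$ becomes
$\pi^{-2d}$. Third, the rate becomes $M^{-2}$, with no logarithmic factor. A lower
bound shows that both the base $\pi^{-2}$ and the rate are optimal. As a
by-product, we remove the logarithms from the rate in the number of parameters
that \cite{YL,LZ} give without symmetry.

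\subsection{Notations}

\textbf{1.} The letters $C,c$ denote positive absolute constants, which may change
from line to line and may occur as exponents. The constants in $O(\cdot)$ are
absolute as well, while $C_d$ may depend on $d$. Logarithms are to base $2$,
$\|\cdot\|$ is the $L^2$ norm, and $\vx_{-j}$ is $\vx$ without its $j$-th entry. We
write $\|u\|_{\Lip}$ for $\sup|u|$ plus the Lipschitz constant of $u$. This norm is
submultiplicative.

\textbf{2.} Let $\sigma(t)=\sigma_1(t)=\max\{t,0\}$ and $\sigma_2=\sigma^2$. An
(ordinary) $\sigma_\kappa$ network of depth $L$ is a map
$A_{L+1}\circ\sigma_\kappa\circ A_L\circ\dots\circ\sigma_\kappa\circ A_1$ with affine
$A_i$ and componentwise activation. Its \emph{size} is the number of nonzero
weights and biases. There are no skip connections and no constraints on the
magnitude of the weights.

\textbf{3.} For a function $v$ on $[0,1]$ we put $[v](\vx):=\sum_{j=1}^dv(x_j)$. A
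\emph{Deep Sets} $\sigma_\kappa$ network is a function $\Phi=\rho\circ[\phi]$, where
$\phi:\mathbb R\to\mathbb R^q$ and $\rho:\mathbb R^q\to\mathbb R$ are $\sigma_\kappa$
networks. Its size is the sum of the sizes of $\phi$ and $\rho$. It is permutation
invariant. Writing out the $d$ copies of $\phi$, followed by an identity layer for
the sums, turns it into an ordinary network that is at most $Cd$ times larger.

\subsection{Structure of the paper}

Section~\ref{sec:main} states the results. Section~\ref{sec:sine} constructs an
approximation from sines and splines, without using symmetry.
Section~\ref{sec:sym} rewrites it, for symmetric functions, in terms of few sums
$[v]$. Section~\ref{sec:upper} realizes it by a network and proves
Theorem~\ref{thm:upper}. Sections~\ref{sec:lower} and \ref{sec:shallow} prove
Theorems~\ref{thm:lower} and \ref{thm:shallow}. Standard network operations are
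verified in the appendix.

\section{Set-up and main results}\label{sec:main}

\begin{definition}[Korobov space \cite{BG,LMXY}]
Let $\Omega=[0,1]^d$. The space $X^{2,2}(\Omega)$ consists of the functions $f$ that
vanish on $\partial\Omega$ and satisfy $D^{\vk}f\in L^2(\Omega)$ for
$|\vk|_\infty\le2$. Its subspace of symmetric functions is
$X^{2,2}_{\mathrm{sym}}(\Omega)$. We put
\[
|f|_{2,2}:=\|\partial_1^2\cdots\partial_d^2f\|,\qquad \|f\|_E:=\|\nabla f\|.
\]
\end{definition}

Errors should be compared with the \emph{initial error}, which is the error of the
zero network. By \eqref{eq:parseval} below it equals
\begin{equation}\label{eq:initial}
\sup\{\|f\|_E:\ f\in X^{2,2}_{\mathrm{sym}}(\Omega),\ |f|_{2,2}\le1\}
=\sqrt d\,\pi^{1-2d}.
\end{equation}
The bound \eqref{eq:old} falls below this value only when $M$ is at least of order
$(5\pi^2/6)^d>8^d$. Thus removing the threshold $2^{d-1}$ is useful only if the
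prefactor is improved at the same time.

\paragraph{Approximation.} Our main result holds for all $d$ and $n$.

\begin{theorem}[Approximation of symmetric Korobov functions]\label{thm:upper}
Let $d,n\in\mathbb N_+$, $\kappa\in\{1,2\}$ and $f\in X^{2,2}_{\mathrm{sym}}(\Omega)$.
There is a Deep Sets $\sigma_\kappa$ network $\Phi$ of size at most
$C\bigl(n+\log^C(2d)\bigr)$ that vanishes on $\partial\Omega$ and satisfies
\begin{equation}\label{eq:main}
\|f-\Phi\|_E\le C\pi^{-2d}\,n^{-2}\bigl(1+\sqrt d\,n^{-1/4}\bigr)|f|_{2,2}.
\end{equation}
As an ordinary network, $\Phi$ has size at most $Cd\bigl(n+\log^C(2d)\bigr)$.
\end{theorem}

By the Poincar\'e inequality, \eqref{eq:main} also holds in the $H^1$ norm. In view
of \eqref{eq:initial}, the initial error is reduced by a factor $\varepsilon$ with
$C(\varepsilon^{-1/2}+\log^C(2d))$ parameters.

\paragraph{Optimality.} The lower bound requires neither symmetry nor boundary
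conditions of the network.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $d,M\in\mathbb N_+$ there is $f\in X^{2,2}_{\mathrm{sym}}(\Omega)$ with
$|f|_{2,2}\le1$ such that
\[
\|f-\Phi\|_E\ge c\,\pi^{-2d}M^{-2}
\]
for every ordinary or Deep Sets $\sigma_\kappa$ network $\Phi$ of size at most $M$,
$\kappa=1,2$.
\end{theorem}

Let $\mathcal E^{\mathrm{DS}}_\kappa(d,M)$ be the supremum of $\inf_\Phi\|f-\Phi\|_E$
over $f\in X^{2,2}_{\mathrm{sym}}(\Omega)$ with $|f|_{2,2}\le1$, where $\Phi$ runs over
the Deep Sets $\sigma_\kappa$ networks of size at most $M$. Define
$\mathcal E_\kappa(d,M)$ in the same way with ordinary networks.

\begin{corollary}[Sharp rate]\label{cor:sharp}
For $\kappa=1,2$,
\begin{align*}
c\,\pi^{-2d}M^{-2}&\le\mathcal E^{\mathrm{DS}}_\kappa(d,M)\le C\pi^{-2d}M^{-2}
&&\text{if }M\ge d^2,\\
c\,\pi^{-2d}M^{-2}&\le\mathcal E_\kappa(d,M)\le Cd^2\pi^{-2d}M^{-2}
&&\text{if }M\ge d^3.
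\end{align*}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. Put $M'=M$ in the first case and
$M'=M/d$ in the second, so that $M'\ge d^2$. If $M'$ exceeds a suitable absolute
constant, apply Theorem~\ref{thm:upper} with $n=\lfloor cM'\rfloor$. Otherwise $d$
and $M$ are bounded, and $\Phi=0$ suffices.
\end{proof}

Part of the proof of Theorem~\ref{thm:upper} does not use symmetry. It gives the
following rate, which is optimal by Theorem~\ref{thm:lower}.

\begin{corollary}[Korobov functions without symmetry]\label{cor:nonsym}
For $f\in X^{2,2}(\Omega)$ and $n\in\mathbb N_+$ there is a ReLU network $\Phi$ of size
at most $C_dn$ with $\|f-\Phi\|_{H^1(\Omega)}\le C_dn^{-2}|f|_{2,2}$.
\end{corollary}

\paragraph{Small depth.} The networks of Theorem~\ref{thm:upper} have depth
comparable to their size, whereas the squared ReLU networks of \cite{LMXY} have
depth $\lfloor\log d\rfloor+2$. The gains in the threshold and in the prefactor do
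not depend on large depth.

\begin{theorem}[Networks of small depth]\label{thm:shallow}
Let $f\in X^{2,2}_{\mathrm{sym}}(\Omega)$ and let $n\ge\sqrt d$ be an integer. The bound
\eqref{eq:main} is attained by permutation-invariant networks of each of the
following kinds, vanishing on $\partial\Omega$:
\begin{itemize}
\item[(i)] an ordinary squared ReLU network of depth at most $\log d+C$ and size at
most $Cdn^2$;
\item[(ii)] a Deep Sets ReLU network of depth at most $C\log^C(2n)$ and size at most
$Cn^2$.
\end{itemize}
In particular, for every $M\ge Cd^2$, (i) gives size at most $M$ and error at most
$Cd^{3/2}\pi^{-2d}M^{-1}|f|_{2,2}$.
\end{theorem}

\begin{remark}
As in other results based on bit extraction, the weights in
Theorem~\ref{thm:upper} are large, carry many digits, and depend discontinuously
on $f$. There is thus no conflict with the optimality of $M^{-1}$ among continuous
schemes noted in \cite{LMXY}, and we claim no rate $M^{-2}$ in the number of
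stored bits; see \cite{MX}. The absolute constants are large and have not been
optimized. We do not close the gap $d^2$ for ordinary networks, nor determine the
order of $\mathcal E^{\mathrm{DS}}_\kappa(d,M)$ for $M<d^2$.
\end{remark}

The proof of Theorem~\ref{thm:upper} starts from the sine series, which is the
source of the constant $\pi^{-2d}$. In each term we single out a variable of
highest frequency. Terms whose other frequencies have a small product are
collected into fewer than $Cn$ univariate splines, described by $O(n^2)$ bits in
total. The other relevant terms form a polynomial in few sums $[v]$. Each part is
then compressed into $O(n)$ weights, up to terms polylogarithmic in $d$.

\section{Sine and spline approximation}\label{sec:sine}

Put $e_m(t)=\sqrt2\sin(\pi mt)$. For a vector $\vk$ of positive integers put
\[
e_{\vk}(\vx)=\prod_je_{k_j}(x_j),\qquad P(\vk)=\prod_jk_j,\qquad
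Q(\vk)=P(\vk)/|\vk|_\infty,
\]
with $P=|\cdot|_\infty=1$ for the empty vector, and let
$\hat f_{\vk}=\langle f,e_{\vk}\rangle$. For $f\in X^{2,2}(\Omega)$, a derivative of $f$
that does not involve $x_j$ has zero trace on the faces $x_j=0,1$. Integration by
parts therefore gives
\begin{equation}\label{eq:parseval}
|f|_{2,2}^2=\pi^{4d}\sum_{\vk\in\mathbb N_+^d}P(\vk)^4\hat f_{\vk}^2,\qquad
\|f\|_E^2=\pi^2\sum_{\vk\in\mathbb N_+^d}|\vk|_2^2\hat f_{\vk}^2 .
\end{equation}
The second identity holds on all of $H^1_0(\Omega)$. Since
$|\vk|_2\le\sqrt d\,P(\vk)^2$, with equality at $(1,\dots,1)$, we get
\eqref{eq:initial}. In all proofs of upper bounds we normalize $f$ by
\[
|f|_{2,2}=\pi^{2d},\qquad\text{that is,}\qquad\sum_{\vk}P(\vk)^4\hat f_{\vk}^2=1.
\]

We first quantize univariate functions. Write $\Delta^2z_i=z_{i+1}-2z_i+z_{i-1}$.
Call a sequence of integers $z=(z_0,\dots,z_D)$ \emph{admissible} if $z_0=z_D=0$ and
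$\sum_{0<i<D}|\Delta^2z_i|\le3D$. Its first differences sum to zero, so they are at
most $3D$ in modulus, and $|z_i|\le3D^2$. Let $I_z$ be the piecewise linear function
on $[0,1]$ with knots $i/D$ and values $I_z(i/D)=z_i$.

\begin{lemma}\label{lem:spline}
Let $g\in H^2(0,1)\cap H_0^1(0,1)$, $a=\|g''\|$ and $D\in\mathbb N_+$. There is an
admissible $z$ such that $s=aD^{-2}I_z$ satisfies $\|g-s\|\le CaD^{-2}$ and
$\|g'-s'\|\le CaD^{-1}$.
\end{lemma}

\begin{proof}
We may assume $a>0$. Let $z_i$ be an integer nearest to $D^2g(i/D)/a$. The linear
interpolant of $g$ satisfies both estimates. Rounding changes it by at most
$aD^{-2}$ and its slope by at most $aD^{-1}$. The second difference of $g$ at $i/D$
is $\int g''(t)\,\sigma(D^{-1}-|t-i/D|)\,dt$, so the moduli of these differences sum
to at most $a/D$. Hence $\sum|\Delta^2z_i|\le D+2D$.
\end{proof}

Let $\mu(\vk)$ be the number of maximal entries of $\vk$. For $1\le j\le d$ and
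$\vk'\in\mathbb N_+^{d-1}$ define
\[
g_{j,\vk'}:=\sum_{\vk:\ \vk_{-j}=\vk',\ k_j=|\vk|_\infty}
\frac{\hat f_{\vk}}{\mu(\vk)}\,e_{k_j}.
\]
Each $\vk$ occurs for exactly $\mu(\vk)$ values of $j$, and then $P(\vk')=Q(\vk)$.
Consequently, for every $X\ge1$,
\begin{equation}\label{eq:slices}
\sum_{Q(\vk)\le X}\hat f_{\vk}e_{\vk}
=\sum_j\sum_{P(\vk')\le X}g_{j,\vk'}(x_j)\,e_{\vk'}(\vx_{-j}),\qquad
\sum_{j,\vk'}P(\vk')^4\|g_{j,\vk'}''\|^2\le\pi^4 .
\end{equation}
Let $1\le X\le n$. If $P(\vk')\le X$ and $2^\nu\le P(\vk')<2^{\nu+1}$, let $s_{j,\vk'}$
be the spline that Lemma~\ref{lem:spline} assigns to $g_{j,\vk'}$ for
\begin{equation}\label{eq:D}
D=D_\nu:=\lceil n^22^{-5\nu/4}\rceil\le\min\{n^2,\ 2n^22^{-5\nu/4}\}.
\end{equation}
Put $b_{j,\vk'}=\langle g_{j,\vk'}-s_{j,\vk'},e_1\rangle$ and
\[
\tilde g_{j,\vk'}:=s_{j,\vk'}+b_{j,\vk'}e_1,\qquad
f^{(1)}:=\sum_j\sum_{P(\vk')\le X}\tilde g_{j,\vk'}(x_j)\,e_{\vk'}(\vx_{-j}).
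\]
The correction by $e_1$ makes the errors for different $j$ almost orthogonal.

\begin{lemma}\label{lem:f1}
For $1\le X\le n$ we have
$\bigl\|\sum_{Q(\vk)\le X}\hat f_{\vk}e_{\vk}-f^{(1)}\bigr\|_E
\le C(n^{-2}+\sqrt d\,n^{-3})$.
\end{lemma}

\begin{proof}
Let $h_{j,\vk'}=g_{j,\vk'}-\tilde g_{j,\vk'}$ if $P(\vk')\le X$, and $h_{j,\vk'}=0$
otherwise. These functions are orthogonal to $e_1$. They obey the bounds of
Lemma~\ref{lem:spline}, because deleting a sine coefficient increases neither
norm. The $\vk$-th coefficient of the error is
$\sum_{j:\,k_j\ge2}\langle h_{j,\vk_{-j}},e_{k_j}\rangle$. If this sum has $r$ terms,
then $r\le2^{r-1}\le P(\vk_{-j})$ for each $j$ that occurs. By the Cauchy--Schwarz
inequality and \eqref{eq:parseval}, the squared error is at most
\[
\sum_{j,\vk'}P(\vk')\bigl(\|h_{j,\vk'}'\|^2+\pi^2|\vk'|_2^2\,\|h_{j,\vk'}\|^2\bigr).
\]
Write $P=P(\vk')\le n$. Since $|\vk'|_2^2\le d+P^2$ and $D_\nu\ge n^2P^{-5/4}$, each
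term is at most
\[
CP^4\|g_{j,\vk'}''\|^2\bigl(P^{-1/2}n^{-4}+(d+P^2)P^2n^{-8}\bigr)
\le CP^4\|g_{j,\vk'}''\|^2\bigl(n^{-4}+dn^{-6}\bigr).
\]
Now use \eqref{eq:slices}.
\end{proof}

From now on, except in the proof of Corollary~\ref{cor:nonsym}, we take
\[
X=n^{0.98},\qquad Y=n^{9/8},\qquad
f^{(2)}:=\sum_{Q(\vk)>X,\ P(\vk)\le Y}\hat f_{\vk}e_{\vk}.
\]
Every $\vk$ that occurs in $f^{(2)}$ satisfies $|\vk|_\infty\le Y/X=n^{0.145}$.

\begin{proposition}\label{prop:approx}
$\|f-f^{(1)}-f^{(2)}\|_E\le Cn^{-2}(1+\sqrt d\,n^{-1/4})$.
\end{proposition}

\begin{proof}
At most $1+\log Q(\vk)$ entries of $\vk$ exceed $1$. If $Q=Q(\vk)>X$ and
$P=P(\vk)>Y$, it follows that
\[
\frac{|\vk|_2}{P^2}\le\frac{\sqrt d}{P^2}+\frac{\sqrt{1+\log Q}}{QP}
\le\frac{\sqrt d}{Y^2}+\frac C{X^{0.9}Y}\le\sqrt d\,n^{-9/4}+Cn^{-2}.
\]
By \eqref{eq:parseval} this bounds the omitted terms, and Lemma~\ref{lem:f1} bounds
the rest.
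\end{proof}

\section{Symmetric sine and spline approximation}\label{sec:sym}

Put $\ell=\log(4dn)\ge2$. We call a quantity \emph{moderate} if its modulus is at
most $2^{\ell^C}$. In a statement with moderate hypotheses, the exponents $C$ in the
conclusion depend only on those in the hypotheses. We chain a fixed number of
such statements, so all exponents remain absolute.

A \emph{type} is a finitely supported sequence $\alpha=(\alpha_2,\alpha_3,\dots)$ of
nonnegative integers. Types are ordered componentwise, and we write
$|\alpha|=\sum\alpha_m$, $\alpha!=\prod\alpha_m!$ and $P(\alpha)=\prod m^{\alpha_m}$. A
vector $\vk$ has type $\alpha$ if each $m\ge2$ occurs in it exactly $\alpha_m$ times.
The following count does not involve $d$. It is the mechanism behind the
tractability results of \cite{Weimar}, and it replaces the count of partitions in
\cite{LMXY}.

\begin{lemma}\label{lem:count}
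For $q\le4$ and $Z\ge1$, there are at most $CZ^{1.01}$ tuples of types
$(\alpha^1,\dots,\alpha^q)$ with $P(\alpha^1+\dots+\alpha^q)\le Z$.
\end{lemma}

\begin{proof}
Their number is at most
$Z^{1.01}\bigl(\sum_\alpha P(\alpha)^{-1.01}\bigr)^q
=Z^{1.01}\prod_{m\ge2}(1-m^{-1.01})^{-q}$, and the product converges.
\end{proof}

Let $f$ be symmetric. Then $g_{j,\vk'}$ depends only on the type $\alpha$ of $\vk'$.
Rounding in the same way each time, we may write $s_\alpha,b_\alpha,\tilde g_\alpha$,
where $\alpha$ runs over
\[
\mathcal T:=\{\alpha:\ |\alpha|\le d-1,\ P(\alpha)\le X\}.
\]
By \eqref{eq:slices} and Lemma~\ref{lem:spline},
$\|s_\alpha\|_{\Lip}+|b_\alpha|\le C$. Define
\[
w(\vx)=\prod_je_1(x_j),\qquad u_m=\frac{e_m}{e_1},\qquad
\xi_\alpha=\frac{\tilde g_\alpha}{e_1},\qquad
v_\beta=(-1)^{|\beta|}\frac{|\beta|!}{\beta!}\prod_mu_m^{\beta_m}.
\]
Since $u_m(t)=\sum_{i=0}^{m-1}\cos((m-1-2i)\pi t)$, we have
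$\|u_m\|_{\Lip}\le Cm^2$. With formal variables $z_2,z_3,\dots$ and
$U(t)=\sum_{m\ge2}z_mu_m(t)$, define $\psi_\alpha$ by
\[
\prod_j\bigl(1+U(x_j)\bigr)=\sum_\alpha\psi_\alpha(\vx)\,\vz^\alpha .
\]
Thus $w\psi_\alpha$ is the sum of all $e_{\vk}$ of type $\alpha$. We express these
functions through sums $[v]$, as in the atomic cluster expansion \cite{ACE,BDOT}.
The recursion in \eqref{eq:F1} is a form of Newton's identities, and it takes the
place of Glynn's formula.

\begin{proposition}\label{prop:pool}
Let $p=\lceil n^{0.145}\log(4Y)\rceil$, and let $\mathcal A$ be the set of types
supported in $\{2,\dots,p\}$ with $P(\alpha)\le\sqrt{Yp}$. Then $f^{(1)}=wF_1$ and
$f^{(2)}=wF_2$, where
\begin{gather}
F_1=\sum_{\alpha\in\mathcal T}\sum_{\beta\le\alpha}[\xi_\alpha v_\beta]\,
\psi_{\alpha-\beta},\qquad
\psi_0=1,\qquad
|\alpha|\,\psi_\alpha=-\sum_{0\ne\beta\le\alpha}[v_\beta]\,\psi_{\alpha-\beta},
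\label{eq:F1}\\
F_2=R([u_2],\dots,[u_p]).\notag
\end{gather}
Here $R$ is a polynomial with moderate coefficients. Each of its monomials
$\vy^\gamma$ has $P(\gamma)\le Y$ and $\gamma\in\mathcal A+\mathcal A$.
\end{proposition}

\begin{proof}
We have $(1+U)^{-1}=\sum_\beta v_\beta\vz^\beta$, and so
\begin{equation}\label{eq:remove}
\psi_\alpha(\vx_{-j})=\sum_{\beta\le\alpha}v_\beta(x_j)\,\psi_{\alpha-\beta}(\vx).
\end{equation}
Inserting this into
$f^{(1)}=w\sum_{\alpha\in\mathcal T}\sum_j\xi_\alpha(x_j)\psi_\alpha(\vx_{-j})$ gives
$F_1$. The sum over $j$ of the left side of \eqref{eq:remove} is
$(d-|\alpha|)\psi_\alpha$, and $[v_0]=d$. This gives the recursion.

For $m_1,\dots,m_r\in\mathbb N_+$, let $\Sigma(m_1,\dots,m_r)$ be the sum of
$\prod_au_{m_a}(x_{j_a})$ over pairwise distinct $j_1,\dots,j_r$. The identity
$u_au_b=\sum_{0\le i<\min(a,b)}u_{a+b-1-2i}$ shows that
\[
\Sigma(m_1,\dots,m_r)=[u_{m_r}]\,\Sigma(m_1,\dots,m_{r-1})
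-\sum_{a<r}\ \sum_{0\le i<\min(m_a,m_r)}\Sigma_{a,i},
\]
where $\Sigma_{a,i}$ is $\Sigma(m_1,\dots,m_{r-1})$ with $m_a$ replaced by
$m_a+m_r-1-2i$. Passing to $\Sigma_{a,i}$ increases neither the sum nor the product
of the indices. Suppose that $\sum m_a\le p$. By induction on $r$,
$\Sigma(m_1,\dots,m_r)$ is a linear combination of products of at most $r$ factors
$[u_m]$, $m\le p$, whose indices have product at most $m_1\cdots m_r$. The moduli of
the coefficients sum to at most $(p+1)^r$.

Let $\alpha$ be a type occurring in $f^{(2)}$, with entries $m_1,\dots,m_r\ge2$. Then
$r\le\log Y$, $\sum m_a\le p$ and $\psi_\alpha=\Sigma(m_1,\dots,m_r)/\alpha!$. Since
$[u_1]=d$, $|\hat f_{\vk}|\le1$, and there are at most $CY^{1.01}$ such types, we
obtain $R$ with moderate coefficients and $P(\gamma)\le Y$ for its monomials.
Finally, distribute the entries of $\gamma$ over two types, giving each entry in
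turn to the type with the smaller product. The ratio of the two products never
exceeds $p$, so both end up at most $\sqrt{Yp}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\subsection{Basic operations}

We describe ReLU networks by \emph{programs}. A program acts on real registers in
rounds. In each round, every register simultaneously receives an affine function
of at most two registers of the preceding round, possibly followed by $\sigma$.
The number of registers may vary, and the \emph{cost} is its sum over all rounds. A
value that is needed later must occupy a register in the meantime. Storing $y$ as
$(\sigma(y),\sigma(-y))$ turns a program into a ReLU network whose depth is the
number of rounds and whose size is at most $C$ times the cost.

Carrying $O(1)$ additional values changes the cost by a constant factor. Programs
with a common scalar input can be run together at a constant times their total
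cost: we carry the input and start the shorter programs late, so that all finish
in the same round. The next two lemmas are standard
\cite{BMM,Yar17,Yar18,GKP} and are proved in the appendix.

\begin{lemma}\label{lem:ops}
Each of the following is computed by a program with $O(1)$ registers.
\begin{itemize}
\item[(a)] In $O(1)$ rounds: $|y|$, $\min$, $\max$,
$\clip(y)=\min\{1,\sigma(y)\}$, the indicator of $i\ge j$ for integers $i,j$, and,
for any prescribed $B$, a gate $\Gamma$ such that $\Gamma(\beta,y)=\beta y$ for
$\beta\in\{0,1\}$, $|y|\le B$, and $\Gamma(\beta,0)=0$ for all real $\beta$.
\item[(b)] In $O(b)$ rounds: the binary digits of $\lfloor y\rfloor$, one after
another, for $y\in[0,2^b)$ with $y-\lfloor y\rfloor\le1-\epsilon$, where
$\epsilon>0$ is prescribed; the product of two integers in $[0,2^b)$; and
$\dist(y,\mathbb Z)$ for all $y\in[0,2^b]$.
\item[(c)] In $O(\log(B/\eta))$ rounds, for $B\ge2$ and $0<\eta\le1$: a function
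$\mul$ with $\|\mul(x,y)-xy\|_{\Lip}\le\eta$ on $[-B,B]^2$, and $\mul(x,y)=0$ for
all real $x,y$ with $xy=0$.
\item[(d)] In $O(\log 2D)$ rounds, for $D\in\mathbb N_+$, $y\in[0,D]$ and
$\tau\in\{0,1,2\}$: the function $H_\tau(y)=\sigma(1-\dist(y,\tau+3\mathbb Z))$, and a
function $i_\tau(y)$ that equals the point of $\tau+3\mathbb Z$ nearest to $y$
wherever $H_\tau(y)>0$.
\end{itemize}
\end{lemma}

Note that $H_0+H_1+H_2=1$. Where $H_\tau>0$, the function $i_\tau$ is locally constant
with values in $\{0,\dots,D\}$. The bound $B$ in (a) does not affect the cost and is
always taken large enough.

\begin{lemma}\label{lem:circuit}
Consider an arithmetic circuit with $N$ nodes and depth $L$. Its inputs are
Lipschitz functions on a common domain, and every other node is a product or an
affine function of two earlier nodes. Suppose that all coefficients and the norms
$\|\cdot\|_{\Lip}$ of all nodes are at most $B\ge2$, and let $0<\eta\le1$. A program
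with $O(N)$ registers and $O(L^2\log(B/\eta))$ rounds computes all nodes with error
at most $\eta$, provided the inputs are given with error at most $\eta(6B)^{-L}$.
Both errors are measured in $\|\cdot\|_{\Lip}$.
\end{lemma}

\subsection{Realizing the splines}

We use bit extraction \cite{BMM,Yar18}, together with codes of variable length as
in \cite{Siegel} and local decoding in the spirit of \cite{Lupanov}. What we need
in addition is that many splines share one extraction, at an extra cost almost
linear in their number.

\begin{lemma}\label{lem:lookup}
Fix a string of $T$ bits, continued by zeros, and let $b\in\mathbb N_+$. A program of
cost $O(\sqrt T+b\log 2b)$ maps each $i\in\{0,\dots,T-1\}$ to the bits in positions
$i,\dots,i+b-1$, each in its own register.
\end{lemma}

\begin{proof}
We may assume that $b$ is a power of two. Let $K=\lceil\sqrt T\,\rceil$, and let $a_q$
be the integer whose $K+b$ binary digits are the bits starting at position $qK$.
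If $i=qK+r$ with $0\le r<K$, then
\[
a_q=a_0+\sum_{j=1}^{K}(a_j-a_{j-1})\mathbf 1_{i\ge jK},\qquad
r=i-K\sum_{j=1}^{K}\mathbf 1_{i\ge jK}.
\]
Compute these sums term by term. Then produce the digits $\beta_0,\beta_1,\dots$ of
$a_q$ and, starting from $Z=0$, update
$Z\leftarrow Z+\Gamma(\mathbf 1_{r\le j<r+b},\,Z+\beta_j)$. The final $Z$ has the
required bits as its digits. So far we have used $O(1)$ registers and $O(K+b)$
rounds.

It remains to separate the digits, which we do by repeated halving. At stage $a$
there are $2^a$ integers with $b2^{-a}$ digits each. They are split in parallel,
with $O(2^a)$ registers and $O(b2^{-a})$ rounds. Each of the $\log b$ stages costs
$O(b)$.
\end{proof}

\begin{proposition}[Exact realization of many splines]\label{prop:splines}
Let $z^1,\dots,z^J$ be admissible sequences with the same $D$, and put
$\lambda=\lceil\log(4JD)\rceil$. A program of cost at most
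$C\sqrt{JD\log 2J}+J\lambda^C$ computes $I_{z^1}(t),\dots,I_{z^J}(t)$ exactly for all
$t\in[0,1]$.
\end{proposition}

\begin{proof}
\emph{Encoding.} Divide $\{0,\dots,D\}$ into cells of $\lambda$ consecutive indices,
the last one possibly shorter. The record of $z^a$ on a cell $K$ lists its first
two values on $K$ and its second differences at the interior indices of $K$. Each
integer $m$ is written in a standard self-delimiting code of length
$O(\log(2+|m|))$. Put $m_i=\sum_a|\Delta^2z^a_i|$ and $m_0=m_D=0$. Since
$|z_i^a|\le3D^2$, all $J$ records on $K$ can be padded to a common length
\[
\lambda_K\le C\lambda+C\sum_{i\in K}\log(2+m_i)\le C\lambda^2 .
\]
Since $\sum_im_i\le3JD$, concavity of the logarithm gives
$\sum_K\lambda_K\le C(D\log 2J+\lambda)$. Interleave the $J$ records of each cell bit
by bit, and concatenate over the cells. This gives a string of
$O(J(D\log 2J+\lambda))$ bits. A second string lists the starting positions of the
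cells in fields of equal length $O(\lambda)$. It has $O(D+\lambda)$ bits.

\emph{Values at the knots.} Given $i\in\{0,\dots,D\}$, compute
$\lfloor i/\lambda\rfloor$. Use Lemma~\ref{lem:lookup} to read the starting position
of this cell, and then to read $CJ\lambda^2$ bits of the first string from that
position. For each $a$, a fixed set of registers now holds a word of $C\lambda^2$
bits that begins with the record of $z^a$. The binary digits $\beta_{a,q}(i)$ of
$z^a_i+3D^2\ge0$ can be computed in polynomial time from this word and the digits
of $i$ and $D$. They are therefore given by a Boolean circuit of size $\lambda^C$.
The gates $\sigma(x+y-1)$ and $1-x$ turn it into a program of cost $\lambda^C$, and we
run the $J$ copies in parallel. The total cost is as claimed.

\emph{Interpolation.} Apply this program to $i_\tau(Dt)$ for $\tau=0,1,2$. Then
\[
I_{z^a}(t)=-3D^2+\sum_{\tau=0}^2\sum_q2^q\,
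\Gamma\bigl(\beta_{a,q}(i_\tau(Dt)),\,H_\tau(Dt)\bigr).
\]
Indeed, where $H_\tau>0$ the digits are correct and $H_\tau$ is the hat function of
the knot $i_\tau$. Where $H_\tau=0$ the gates vanish, whatever their first argument.
The formula costs at most $J\lambda^C$.
\end{proof}

\subsection{Approximating the polynomial}

The polynomial $R$ may have more than $n$ monomials, so we cannot evaluate them one
by one. We write $R$ as a bilinear form, as in \cite{PS}, and use Kronecker
substitution to pack each column of the coefficient matrix into one weight. This
works at integer points only. The gradient is then recovered from local Taylor
polynomials.

\begin{proposition}\label{prop:poly}
Let $\mathcal A$ be a downward closed set of $A$ multi-indices in $p$ variables, each
of degree at most $r$. Let $R$ be a polynomial with exponents in
$\mathcal A+\mathcal A$ and coefficients of modulus at most $B\ge2$. Let $0<\eta\le1$
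and $\lambda=2+r+\log(pAB/\eta)$. A program of cost at most $p^2A\lambda^C$ computes
a function $\tilde R$ with $\|R-\tilde R\|_{\Lip}\le\eta$ on $[-B,B]^p$.
\end{proposition}

\begin{proof}
The set $\mathcal A+\mathcal A$ is downward closed. After an affine change of each
variable we may therefore work on $[0,1]^p$, with coefficients at most
$2^{\lambda^C}$. Let $N=2^b$, where $b\le\lambda^C$ is chosen below. Round the
coefficients to multiples of $1/N$. This changes $R$ by at most $A^2(1+2r)/N$ in
$\|\cdot\|_{\Lip}$. The rounded polynomial, still called $R$, and its gradient and
Hessian are bounded by some $B'\le2^{\lambda^C}$ that does not depend on $N$. Put
$R_k=\partial_kR$ for $1\le k\le p$, and $R_0=R-\sum_ky_k\partial_kR$.

\emph{Step 1: exact values on the grid.} For $0\le k\le p$, the polynomial
$N^{2r+1}R_k(\vz/N)$ is a difference of two polynomials of the form
\[
\sum_{i=0}^{A-1}\vz^{\alpha^i}L_i(\vz),\qquad
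L_i(\vz)=\sum_{\beta\in\mathcal A}c_{i\beta}\,\vz^\beta,
\]
where $\alpha^0,\dots,\alpha^{A-1}$ enumerate $\mathcal A$ and the $c_{i\beta}$ are
nonnegative integers. There is an integer $b'\le\lambda^C$ with $L_i(\vz)<2^{b'}$ for
all $\vz\in\{0,\dots,N\}^p$. With the weights $a_\beta=\sum_i2^{ib'}c_{i\beta}$ we have
\[
\sum_{\beta\in\mathcal A}a_\beta\,\vz^\beta=\sum_i2^{ib'}L_i(\vz).
\]
Accumulate the left side, computing one monomial at a time by
Lemma~\ref{lem:ops}(b). Then produce its digits. Each block of $b'$ digits is one
$L_i(\vz)$, which we multiply by $\vz^{\alpha^i}$ and add to the result. In this way
$R_k(\vz/N)$ is computed exactly in $A\lambda^C$ rounds, with $O(1)$ registers besides
those holding $\vz$.

\emph{Step 2: a partition of unity.} For $0\le\nu\le p$ put
$t_{\nu k}=Ny_k+\nu/(p+1)$ and
\[
\chi_\nu=\min_k\clip\bigl(4(p+1)\dist(t_{\nu k},\mathbb Z)-1\bigr),\qquad
\varphi_\nu=\max_{\nu'\le\nu}\chi_{\nu'}-\max_{\nu'<\nu}\chi_{\nu'},
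\]
where the empty maximum is $0$. For each $k$, at most one $\nu$ has
$\dist(t_{\nu k},\mathbb Z)<1/(2p+2)$. Hence at every point some $\chi_\nu$ equals $1$.
It follows that $\sum_\nu\varphi_\nu=1$. Moreover $0\le\varphi_\nu\le\chi_\nu$ and
$|\nabla\varphi_\nu|\le CpN$. On the set $\{\varphi_\nu>0\}$, the vector
$\vz^\nu=(\lfloor t_{\nu k}\rfloor)_k\in\{0,\dots,N\}^p$ is locally constant, and
Lemma~\ref{lem:ops}(b) computes it exactly.

\emph{Step 3: gluing.} The first-order Taylor polynomial of $R$ at $\vz^\nu/N$ is
$T_\nu=R_0(\vz^\nu/N)+\sum_{k\ge1}R_k(\vz^\nu/N)y_k$. On $\{\varphi_\nu>0\}$ we have
$|T_\nu-R|\le pB'N^{-2}$ and $|\nabla(T_\nu-R)|\le pB'N^{-1}$. Therefore
\[
\Bigl\|\sum_\nu\varphi_\nu(T_\nu-R)\Bigr\|_{\Lip}\le Cp^3B'/N .
\]
Choose $b$ so that this error and the rounding error add up to at most $\eta/2$.
Define
\[
\tilde R=\sum_\nu\mul\Bigl(\varphi_\nu,\ R_0(\vz^\nu/N)
+\sum_{k\ge1}\mul\bigl(R_k(\vz^\nu/N),y_k\bigr)\Bigr),
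\]
using the computed values. The $\nu$-th term vanishes where $\varphi_\nu=0$, even if
the values computed there are wrong. Elsewhere all arguments of $\mul$ and their
gradients are at most $2^{\lambda^C}$. Accuracy $2^{-\lambda^C}$ in $\mul$, with a
larger $C$, thus adds at most $\eta/2$ to the error. Running all pairs $(\nu,k)$ in
parallel takes $O(p^2)$ registers and $A\lambda^C$ rounds.
\end{proof}

\subsection{Approximating the product of sines}

Let $0<\delta\le1/(4dn^2)$. For $t\in[0,1]$ let $t_*=\min\{t,1-t\}$, let
$\bar t=\max\{t_*,\delta\}$, and let $\hat t$ be the point of $[\delta,1-\delta]$ nearest
to $t$. With $\theta(y)=y/e_1(y)$ put
\[
\omega(t)=\frac{\theta(t_*)}{\bar t},\qquad
\Lambda(t)=\log e_1(\bar t\,)=\log\bar t-\log\theta(\bar t\,),\qquad
\zeta(t)=\sigma(1-t_*/\delta).
\]
Each $s_\alpha$ vanishes at $0$ and $1$ and is linear within distance $\delta$ of
these points. Hence
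\begin{equation}\label{eq:xi}
\xi_\alpha(t)=b_\alpha+s_\alpha(\hat t\,)\,\omega(t).
\end{equation}
Taking $\delta=1/(4dn^2)$ here shows that $\|\xi_\alpha\|_{\Lip}$ is moderate. If
$P(\alpha)\le Y$, then $|\alpha|\le\log Y$, and $\psi_\alpha$ is a sum of at most
$d^{|\alpha|}$ products of $|\alpha|$ functions $u_m$ with $m\le Y$. So
$\|\psi_\alpha\|_{\Lip}$ and $\|v_\alpha\|_{\Lip}$ are moderate, and so is $\|F\|_{\Lip}$
for $F:=F_1+F_2$. None of these bounds depends on the choice of $\delta$ made below.

\begin{lemma}\label{lem:elementary}
If $m$, $1/\delta$ and $1/\eta$ are moderate, then each of $e_1,u_m,\omega,\Lambda$ on
$[0,1]$, and $2^t$ on $[-1,1]$, is computed with error at most $\eta$ in
$\|\cdot\|_{\Lip}$ by a program of cost at most $\ell^C$.
\end{lemma}

\begin{proof}
The functions $t_*$ and $\bar t$ are computed exactly. By Lemma~\ref{lem:circuit}, it
suffices to find approximating circuits with $\ell^C$ nodes and moderate bounds.
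Taylor series converge geometrically in $\|\cdot\|_{\Lip}$ for the entire functions
$e_1$, $\cos\pi t$ and $2^t$. The same is true for $\theta$ and $\log\theta$ on
$[0,1/2]$, since $\theta$ is holomorphic and has no zeros in the unit disc, and for
$\log(1+y)$ on $[0,1]$, expanded at $1/2$. By the recursion
$u_{m+1}=2\cos(\pi t)u_m-u_{m-1}$, the function $u_m$ is obtained from $O(\log 2m)$
products of $2\times2$ matrices whose entries are of the form $\pm u_i$,
$0\le i\le m+1$. Finally,
\[
y\prod_{i=0}^{q-1}\bigl(1+(1-y)^{2^i}\bigr)=1-(1-y)^{2^q},
\]
and on $[\delta,1]$ the last term has norm at most $2^{q+1}e^{-\delta(2^q-1)}$. For a
suitable $q\le\ell^C$, this identity and its logarithm give the required circuits
for $1/y$ and $\log y$ on $[\delta,1]$.
\end{proof}

Although $\|w\|=1$, the maximum of $w$ is $2^{d/2}$, which need not be moderate. We
therefore multiply by $w$ with a small relative error, treating the binary
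exponent separately.

\begin{proposition}\label{prop:ground}
There are $\delta\le1/(4dn^2)$ and $\eta>0$, with $1/\delta$ and $1/\eta$ moderate, and a
program of cost at most $\ell^C$ with the following property. Given $[\zeta]$ and
functions $\tilde S,\tilde F$ within $\eta$ of $[\Lambda],F$ in $\|\cdot\|_{\Lip}$, it
returns a function $\Phi$ that vanishes on $\partial\Omega$ and satisfies
$\|\Phi-wF\|_E\le n^{-2}$.
\end{proposition}

\begin{proof}
Put $w_\delta=2^{[\Lambda]}=\prod_je_1(\bar x_j)$ and $\chi=\sigma(1-[\zeta])$. Then
$0\le\chi\le1$ and $\chi=0$ on $\partial\Omega$. Since
$\int_0^1e_1(\bar t\,)^2dt\le1+C\delta^3$, every product of at most $d$ factors
$e_1(\bar x_j)$ in distinct variables has $L^2$ norm at most $C$. Let
$U_j=\{\vx:(x_j)_*<\delta\}$. Outside $\bigcup_jU_j$ we have $\chi w_\delta=w$. On $U_j$
the $j$-th factors of $w$ and $w_\delta$ are at most $C\delta$, so
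\[
\int_{U_j}\bigl(w^2+w_\delta^2\bigr)\le C\delta^3,\qquad
\int_{U_j}\bigl(|\nabla w|^2+|\nabla w_\delta|^2\bigr)\le C(\delta+d\delta^3)\le C\delta .
\]
Also $|\partial_j\chi|\le\delta^{-1}\mathbf 1_{U_j}$. Summing over $j$ gives
$\|\chi w_\delta-w\|_{H^1}^2\le Cd\delta$. We can thus fix $\delta$, with $1/\delta$
moderate, such that
\[
\|(\chi w_\delta-w)F\|_E\le C\sqrt{d\delta}\,\|F\|_{\Lip}\le\tfrac12n^{-2}.
\]

Now $\|\chi\|_{\Lip}$ and $\|[\Lambda]\|_{\Lip}$ are moderate. Take a moderate integer
$S_0\ge\sup|[\Lambda]|+1$, assume $\eta\le1$, and put $y=\tilde S+S_0\in[0,2S_0]$. Let
$\mathrm{Exp}$ approximate $2^t$ on $[-1,1]$. With accuracy $\eta$ in $\mathrm{Exp}$
and $\mul$, define
\[
Z_\tau=\mul\Bigl(H_\tau(y),\ \mul\bigl(\mul(\chi,\tilde F),\,
\mathrm{Exp}(y-i_\tau(y))\bigr)\Bigr),\qquad
\Phi=\sum_{\tau=0}^22^{\,i_\tau(y)-S_0}Z_\tau .
\]
The function $Z_\tau$ vanishes on $\partial\Omega$ and wherever $H_\tau(y)=0$. To
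multiply it by $2^{i_\tau}$, run through the $O(\log 2S_0)$ binary digits $\beta_a$ of
$i_\tau=\sum_a2^a\beta_a$ and update
$Z\leftarrow Z+(2^{2^a}-1)\Gamma(\beta_a,Z)$. This is exact where $H_\tau(y)>0$, and it
always maps $0$ to $0$. The total cost is at most $\ell^C$.

On the set $\{H_\tau(y)>0\}$, the integer $i_\tau$ is locally constant and
$|i_\tau-S_0-[\Lambda]|\le2$. There $Z_\tau$ differs from
$H_\tau(y)\chi F\,2^{[\Lambda]+S_0-i_\tau}$ by at most $B\eta$ in value and gradient,
where $B$ is moderate and independent of $\eta$. There we also have
$2^{i_\tau-S_0}\le4w_\delta$. On the complement, the $\tau$-th term of $\Phi$ and
$H_\tau(y)\chi Fw_\delta$ both vanish, and so do their gradients almost everywhere.
Since $\sum_\tau H_\tau=1$, we conclude that
$|\nabla(\Phi-\chi w_\delta F)|\le12B\eta\,w_\delta$ almost everywhere. As
$\|w_\delta\|\le C$, it suffices to take $\eta=c/(Bn^2)$.
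\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Propositions~\ref{prop:approx} and \ref{prop:pool}, it suffices to approximate
$wF$ with energy error $Cn^{-2}$. We first treat ReLU networks. Fix $\delta$ and
$\eta$ as in Proposition~\ref{prop:ground}.

\emph{The inner network.} Let $J_\nu$ be the number of $\alpha\in\mathcal T$ with
$2^\nu\le P(\alpha)<2^{\nu+1}$. By Lemma~\ref{lem:count}, $J_\nu\le C2^{1.01\nu}$, and
there are at most $CX^{1.01}\le Cn^{0.99}$ pairs $\beta\le\alpha\in\mathcal T$. Apply
Proposition~\ref{prop:splines} to each nonempty group, with the common input
$\hat t$. By \eqref{eq:D}, all values $s_\alpha(\hat t\,)$ are computed exactly at cost
\[
C\sum_\nu\Bigl(\sqrt{J_\nu D_\nu\log 2J_\nu}+J_\nu\ell^C\Bigr)
\le Cn\sum_{\nu\ge0}2^{-0.12\nu}\sqrt{\nu+1}+n^{0.99}\ell^C
\le Cn+n^{0.99}\ell^C .
\]
We carry $t$ through this stage. Next we compute $\zeta$ exactly, and approximate
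\[
\Lambda,\qquad u_2,\dots,u_p,\qquad v_\beta\ \text{ and }\ \xi_\alpha v_\beta
\quad(\beta\le\alpha\in\mathcal T).
\]
By \eqref{eq:xi} and Lemmas~\ref{lem:circuit} and \ref{lem:elementary}, this takes
$n^{0.99}\ell^C$ registers and $\ell^C$ rounds, for any accuracy with moderate
reciprocal. These functions are the outputs of $\phi$. Summation over the $d$
variables multiplies the errors by at most $d$.

\emph{The outer network.} We first compute $F_1$ from \eqref{eq:F1}, proceeding by
increasing $|\alpha|$ and summing along binary trees. This circuit has
$O(n^{0.99})$ nodes, depth $O(\ell^2)$ and moderate bounds. By
Lemma~\ref{lem:circuit} it costs $n^{0.99}\ell^C$, including the $O(p)$ registers
that carry the other inputs.

We then compute $F_2$ by Proposition~\ref{prop:poly}, on a cube $[-B,B]^{p-1}$ with
a sufficiently large moderate $B\ge dp+1$. Only $[\zeta]$ and the approximations of
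$F_1$ and $[\Lambda]$ are carried through this stage. The set $\mathcal A$ is downward
closed, its elements have degree $O(\ell)$, and $|\mathcal A|\le C(Yp)^{0.505}$ by
Lemma~\ref{lem:count}. The cost is therefore at most
\[
p^2(Yp)^{0.505}\ell^C\le n^{0.29+0.505\cdot1.27}\ell^C\le n^{0.94}\ell^C .
\]
The derivatives of $R$ up to order two are moderate on the cube, so errors in its
arguments are amplified by a moderate factor in $\|\cdot\|_{\Lip}$. Choosing the
accuracies in reverse order, we obtain $\tilde F$ and $\tilde S$ within $\eta$ of $F$
and $[\Lambda]$. Proposition~\ref{prop:ground} now produces $\Phi$.

The size is at most $Cn+n^{0.99}\ell^C$. Since
$\ell^C\le C'\bigl(\log^C(2n)+\log^C(2d)\bigr)$ and $n^{0.99}a\le n+a^{100}$ for
$a\ge0$, it is at most $C(n+\log^C(2d))$ with a larger $C$.

\emph{Squared ReLU networks.} As in \cite{LMXY}, let
$\sigma^\epsilon(t)=(\sigma_2(t)-\sigma_2(t-\epsilon))/(2\epsilon)$. Replacing $\sigma$ by
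$\sigma^\epsilon$ in $\phi$ and $\rho$ gives a Deep Sets $\sigma_2$ network
$\Phi^\epsilon$ of comparable size. We claim that, as $\epsilon\to0$, each neuron
converges uniformly on $\Omega$, with bounded gradients that converge almost
everywhere. Suppose this holds for a preactivation $u^\epsilon\to u$. We have
$|\sigma^\epsilon-\sigma|\le\epsilon$ and $0\le(\sigma^\epsilon)'\le1$. Where $u\ne0$,
$(\sigma^\epsilon)'(u^\epsilon)\to\mathbf 1_{u>0}$. Almost everywhere on $\{u=0\}$,
$\nabla u^\epsilon\to\nabla u=0$. The claim follows by induction, and so
$\Phi^\epsilon\to\Phi$ in $H^1(\Omega)$.

To restore the boundary values, put
$\zeta_h(t)=\sigma_2(1-t/h)+\sigma_2(1-(1-t)/h)$ and $\chi_h=\sigma_2(1-[\zeta_h])$.
This cutoff takes values in $[0,1]$, vanishes on $\partial\Omega$, equals $1$ at
distance at least $h$ from $\partial\Omega$, and has gradient at most $C_d/h$. Since
$\Phi$ is Lipschitz and vanishes on $\partial\Omega$, we have $\chi_h\Phi\to\Phi$ in
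$H^1(\Omega)$. Choosing first $h$ and then $\epsilon$, we get
$\|\chi_h\Phi^\epsilon-\Phi\|_E\le n^{-2}$. Products and identity maps are exact for
$\sigma_2$ networks, because
\begin{equation}\label{eq:product}
4xy=(x+y)^2-(x-y)^2,\qquad t^2=\sigma_2(t)+\sigma_2(-t).
\end{equation}
So $\chi_h\Phi^\epsilon$ is a Deep Sets $\sigma_2$ network with $O(1)$ more layers and
$O(1)$ more parameters per layer. The size bound is preserved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonsym}]
Take $X=n^{1-1/(2d)}$. If $Q(\vk)>X$, then $d\ge2$ and
$|\vk|_\infty\ge Q(\vk)^{1/(d-1)}$, so
\[
|\vk|_2/P(\vk)^2\le\sqrt d\,X^{-(2d-1)/(d-1)}\le\sqrt d\,n^{-2}.
\]
With Lemma~\ref{lem:f1} and the Poincar\'e inequality, this gives
$\|f-f^{(1)}\|_{H^1}\le C_dn^{-2}$. Let $\epsilon=1/(100d)$. The number of $\vk'$ with
$P(\vk')\le Z$ is at most
$Z^{1+\epsilon}(\sum_mm^{-1-\epsilon})^{d-1}=C_dZ^{1+\epsilon}$, and
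$X^{1+\epsilon}\le n^{1-1/(4d)}$. As above, Proposition~\ref{prop:splines} computes
all $s_{j,\vk'}(x_j)$ at cost $C_dn$. Since $e_m=e_1u_m$,
Lemmas~\ref{lem:circuit} and \ref{lem:elementary} then give $f^{(1)}$ within $n^{-2}$
in $\|\cdot\|_{\Lip}$, at the further cost $C_dn^{1-1/(4d)}\ell^C\le C_dn$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We count sign patterns in one variable, following \cite{GJ,Yar17,Siegel}, and pass
to $d$ variables by restricting to coordinate lines. The second step loses no
factor depending on $d$.

\begin{lemma}[{\cite[Theorem 8.3]{AB}}]\label{lem:warren}
Let $p_1,\dots,p_K$ be polynomials of degree at most $D$ in $W\le K$ real variables.
The vector $(\mathbf 1_{p_i>0})_{i\le K}$ takes at most $2(2eKD/W)^W$ values.
\end{lemma}

Let $\mathcal G_M$ be the class of univariate functions computed by acyclic graphs
with at most $M$ edges, in which each unit applies $\sigma_1$, $\sigma_2$ or the
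identity to an affine function of its predecessors, and the output unit applies
the identity. This class is closed under multiplication by scalars.

\begin{lemma}\label{lem:1d}
There is $g\in H^2(0,1)\cap H_0^1(0,1)$ with $\|g''\|\le C$ such that
$\|(g-be_1-u)'\|\ge cM^{-2}$ for all $u\in\mathcal G_M$ and $b\in\mathbb R$.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $N$ equal intervals $K_1,\dots,K_N$. Let $L_iv$ be the value of
$v$ at the midpoint of $K_i$ minus the mean of its values at the endpoints. Then
$|L_iv|\le\frac12N^{-1/2}\|v'\|_{L^2(K_i)}$.

We count the vectors $(\mathbf 1_{L_i(u+be_1)>0})_{i\le N}$. After deleting units with
no path to the output, at most $M+1$ remain. There are thus at most $2^{CM^2}$
graphs with labeled units, each with at most $2M+2$ parameters, including $b$. Fix
one. For a fixed input and a fixed choice of the active units, each preactivation
is a polynomial of degree at most $2^{M+2}$ in the parameters. Collect these
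polynomials for all $2N+1$ endpoints and midpoints and all choices of active
units. Add the polynomials that give $L_i(u+be_1)$ for all choices of active units
at its three points. This makes at most $N2^{CM}$ polynomials. Their signs
determine the true active units, one after another, and hence the vector being
counted. By Lemma~\ref{lem:warren}, there are at most $2^{CM^2}N^{CM}$ vectors in
total.

A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ points. For $N=C_1M^2$ with a
large absolute integer $C_1$, some $\beta\in\{0,1\}^N$ therefore differs from each of
the vectors in at least $N/4$ places. Let $\varphi(t)=16t^2(1-t)^2$ and put
\[
g(t)=(2\beta_i-1)N^{-2}\varphi(Nt-i+1)\qquad\text{for }t\in K_i .
\]
Then $g\in H^2\cap H_0^1$, $\|g''\|=\|\varphi''\|$ and $L_ig=(2\beta_i-1)N^{-2}$. For any
$u$ and $b$, at least $N/4$ indices satisfy $|L_i(g-be_1-u)|\ge N^{-2}$. Each of them
contributes at least $4N^{-3}$ to $\|(g-be_1-u)'\|^2$, which is therefore at least
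$N^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g_0=g-\langle g,e_1\rangle e_1$ and
$f(\vx)=\sum_jg_0(x_j)\prod_{i\ne j}e_1(x_i)$. The $d$ terms involve disjoint sets of
frequencies, so \eqref{eq:parseval} gives
\[
|f|_{2,2}=\sqrt d\,\pi^{2d-2}\|g_0''\|\le C\sqrt d\,\pi^{2d}.
\]
Fix $j$ and $\vx_{-j}\in(0,1)^{d-1}$, and let $a=\prod_{i\ne j}e_1(x_i)>0$. As a
function of $x_j$, $f$ equals $a(g-be_1)$ for some real $b$. As a function of $x_j$,
$\Phi$ belongs to $\mathcal G_M$. For an ordinary network this holds because fixing
inputs only changes biases. For a Deep Sets network, the constant
$\sum_{i\ne j}\phi(x_i)$ is absorbed into the output biases of the one remaining copy
of $\phi$. Lemma~\ref{lem:1d} gives
\[
\int_0^1|\partial_j(f-\Phi)|^2\,dx_j\ge c\,a^2M^{-4}.
\]
The integral of $a^2$ over $\vx_{-j}$ is $1$. Summing over $j$, we obtain
$\|f-\Phi\|_E\ge c\sqrt d\,M^{-2}$ for every $\Phi$. It remains to divide $f$ by
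$C\sqrt d\,\pi^{2d}$.
\end{proof}

\section{Proof of Theorem \ref{thm:shallow}}\label{sec:shallow}

We realize $f^{(1)}+f^{(2)}$ again, this time without compression. Here $d\le n^2$.
A spline $s_\alpha$ in group $\nu$ is a linear combination of the $D_\nu$ functions
$\sigma(t-i/D_\nu)$, $0\le i<D_\nu$, and
\begin{equation}\label{eq:knots}
\sum_\nu J_\nu D_\nu\le Cn^2\sum_{\nu\ge0}2^{-0.24\nu}\le Cn^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(i)]
\emph{Univariate functions.} Splines of degree $q$ and maximal smoothness on a
uniform mesh of width $h$ approximate a smooth $u$ in $C^1[0,1]$ with error at most
$C_qh^q\sup|u^{(q+1)}|$; see \cite[Chapter 6]{Schumaker}. Take $q=2^9$ and $h=1/(Cn)$,
and subtract an affine function to restore the boundary values. For
$m\le X=n^{0.98}$ this gives splines $\bar e_m\in H_0^1(0,1)$ with
$\|e_m-\bar e_m\|_{H^1}\le n^{-9}$. Each is a combination of $O(n)$ truncated powers
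$\sigma(t-t_i)^{q}$, which are ninefold iterates of $\sigma_2$. Replacing $\sigma$ by
$\sigma^\epsilon$ in $s_\alpha$ and again subtracting an affine function gives
$\bar s_\alpha\in H_0^1(0,1)$, arbitrarily close to $s_\alpha$ in $H^1$. Put
$\bar g_\alpha=\bar s_\alpha+b_\alpha\bar e_1$. By \eqref{eq:knots}, one $\sigma_2$
network of depth $C$ and size $Cn^2$ computes all $\bar e_m$ and $\bar g_\alpha$. We end
it with an identity layer, so that each output is read from $O(1)$ neurons.

\emph{The error.} All sine factors in $f^{(1)}$ and $f^{(2)}$ have frequency at most
$X$. Let $\Phi$ be $f^{(1)}+f^{(2)}$ with $e_m$ and $\tilde g_\alpha$ replaced by
$\bar e_m$ and $\bar g_\alpha$. It is symmetric and vanishes on $\partial\Omega$. Give
$V=\operatorname{span}\{e_m:m\le X\}$ the $L^2$ norm and define $Te_m=\bar e_m$. Then
\[
\|T-I\|_{V\to H^1}\le n^{-8.5},\qquad\|T\|_{V\to H^1}\le Cn,\qquad
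\|T\|_{V\to L^2}^d\le C .
\]
Operator norms multiply under Hilbert tensor products. Telescoping in each partial
derivative gives, for $r\le d$,
\[
\|T^{\otimes r}-I\|_{V^{\otimes r}\to H^1}\le Cd^{3/2}n^{-7.5}\le Cn^{-4.5},\qquad
\|T^{\otimes r}\|_{V^{\otimes r}\to H^1}\le C\sqrt d\,n\le Cn^2 .
\]
Since $\|f^{(2)}\|\le1$, the replacement changes $f^{(2)}$ by at most $Cn^{-4.5}$ in
$H^1$. By \eqref{eq:slices}, for each $j$ we have
$\sum_{\vk'}\|\tilde g_{j,\vk'}\|_{H^1}^2\le C$ and, if $\epsilon$ is small,
$\sum_{\vk'}\|\tilde g_{j,\vk'}-\bar g_{j,\vk'}\|_{H^1}^2\le Cn^{-18}$. Apply the two
operator bounds in the variables $\vx_{-j}$ to the $j$-th term of $f^{(1)}$ and to its
$x_j$-derivative. This shows that $f^{(1)}$ changes by at most
$Cd(n^{-4.5}+n^{-7})\le Cn^{-2}$ in $H^1$. With Proposition~\ref{prop:approx} we get
\eqref{eq:main}.

\emph{The network.} For $I\subset\{1,\dots,d\}$ let $E^I_\beta$ be the sum of
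$\prod_{j\in I}\bar e_{k_j}(x_j)$ over the $\vk\in\mathbb N_+^I$ of type $\beta$. We use
the types with $P(\beta)\le Y$ and entries at most $X$. For
$\beta\le\alpha\in\mathcal T$ let
$G^I_{\alpha,\beta}=\sum_{j\in I}\bar g_\alpha(x_j)E_\beta^{I\setminus\{j\}}$. For
disjoint $I$ and $J$,
\[
E_\beta^{I\cup J}=\sum_{\gamma\le\beta}E^I_\gamma E^J_{\beta-\gamma},\qquad
G_{\alpha,\beta}^{I\cup J}=\sum_{\gamma\le\beta}
\bigl(G^I_{\alpha,\gamma}E^J_{\beta-\gamma}+G^J_{\alpha,\gamma}E^I_{\beta-\gamma}\bigr).
\]
Apply these formulas along a complete binary tree of height $\lceil\log d\rceil$
whose leaves are the singletons and, if needed, empty sets. At the root, $\Phi$ is a
linear combination of the $G_{\alpha,\alpha}$ and $E_\beta$. By \eqref{eq:product}, each
level of the tree is one layer, with four neurons per product.

Each weight at a node joins a product at that node to a product at a child, or to
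an output at a leaf. Up to bounded multiplicity, it is thus indexed by a
decomposition of a type with $P\le Y$ into at most four types. By
Lemma~\ref{lem:count}, each node has at most $CY^{1.01}\le Cn^2$ weights. There are
$O(d)$ nodes and $d$ univariate networks, so the size is at most $Cdn^2$ and the
depth at most $\log d+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(ii)]
In the proof of Theorem~\ref{thm:upper}, only Propositions~\ref{prop:splines} and
\ref{prop:poly} use more than $\ell^C$ rounds. Instead of the first, compute the
splines by one hidden layer followed by an identity layer. By \eqref{eq:knots} this
takes $Cn^2$ parameters. Instead of the second, evaluate the at most $CY^{1.01}$
monomials of $R$ in parallel by Lemma~\ref{lem:circuit}. The depth is now at most
$\ell^C\le C\log^C(2n)$, and the size is at most $Cn^2+Y^{1.01}\ell^C\le Cn^2$.
\end{proof}

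\appendix
\section{Proofs of Lemmas \ref{lem:ops} and \ref{lem:circuit}}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
(a) The first four functions follow from $\max\{x,y\}=x+\sigma(y-x)$. For integers,
$\mathbf 1_{i\ge j}=\clip(i-j+1)$. The gate is
\[
\Gamma(\beta,y)=\sigma\bigl(y-B\sigma(1-\beta)\bigr)-\sigma\bigl(-y-B\sigma(1-\beta)\bigr).
\]

(b) For $a=b-1,\dots,0$ put $\beta_a=\clip(1+(y-2^a)/\epsilon)$ and update
$y\leftarrow y-2^a\beta_a$. At each step either $y\ge2^a$ or $y\le2^a-\epsilon$, so
$\beta_a$ is the correct digit. To multiply an integer $y$ by $x$, accumulate
$2^a\Gamma(\beta_a,x)$. The reflections $y\leftarrow\min\{y,2^a-y\}$, $a=b,\dots,0$,
preserve $\dist(y,\mathbb Z)$ and end in $[0,1/2]$, so they compute this distance.

(c) Let $T(t)=2\min\{t,1-t\}$ and $q(t)=|t|-\sum_{i=1}^b4^{-i}T^{\circ i}(|t|)$. The
function $q$ is even. On $[-1,1]$ it is the linear interpolant of $t^2$ at the points
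of $2^{-b}\mathbb Z$ \cite{Yar17}, so $\|q-t^2\|_{\Lip}\le2^{1-b}$ there. Take
$b=O(\log(B/\eta))$ and
\[
\mul(x,y)=B^2\Bigl(q\Bigl(\frac{x+y}{2B}\Bigr)-q\Bigl(\frac{x-y}{2B}\Bigr)\Bigr).
\]
This vanishes when $xy=0$, because $q$ is even.

(d) We have $\dist(y,\tau+3\mathbb Z)=3\dist((y-\tau+3)/3,\mathbb Z)$. Where
$H_\tau(y)>0$, the nearest point of $\tau+3\mathbb Z$ is
$\tau+3\lfloor(y-\tau+1)/3\rfloor$, and the argument of the floor is positive with
fractional part less than $2/3$. Now apply (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Let $\epsilon_i=\eta(6B)^{i-L}\le1$ for $0\le i\le L$. Evaluate the circuit level by
level, keeping all nodes in registers, and replace each product by $\mul$ with
accuracy $\epsilon_0$ on $[-B-1,B+1]^2$. Suppose that the nodes of depth at most $i$
have error at most $\epsilon_i$. An affine node of depth $i+1$ then has error at most
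$2B\epsilon_i$. A product node has error at most $(2B+1)\epsilon_i+(2B+3)\epsilon_0$,
where the first term comes from its arguments and the second from $\mul$. Both
bounds are at most $\epsilon_{i+1}$. Each level takes $O(L\log(B/\eta))$ rounds.
\end{proof}

\end{document}
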